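# Accumulated Error as a Measure of Bias in Parallel Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When processors anneal against stale copies of one another's variables, the cost changes they report do not add up to the true change. This discrepancy, the accumulated error, is cheap to record. The bias of the resulting equilibrium is not.

Earlier theory uses the worst-case range of the accumulated error. We ask what its mean measures. Fix the temperature $T$ and the ownership of the variables, and let $\Gamma$ be minus the mean accumulated error per round at equilibrium.

We prove the following. 1) Take a positive definite quadratic cost-function, any number of processors, and reversible linear Gaussian updates, without over-relaxation, of any duration. Whenever an equilibrium exists, its expected cost exceeds the Boltzmann value by between $\Gamma/4$ and $\Gamma$, and its symmetrized relative entropy from the Boltzmann distribution is at most $\Gamma/2T$. No dimension, condition number or mixing time enters, and the constants $1/4$ and $1/2$ are best possible. 2) In that setting, given a margin of stability, the number of rounds needed to estimate $\Gamma$ does not grow with the mixing time. 3) For any cost-function on a finite space, and two processors that equilibrate between merges, the two biases are exactly $\Gamma/2$ and $\Gamma/2T$. 4) With three such processors, $\Gamma/T$ can tend to zero while the bias persists. Even for a convex cost-function, the cost can diverge while the mean error stays bounded.

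Categories and Subject Descriptors: D.1.3 [**Concurrent Programming**]; G.3 [**Probability and Statistics**]

General Terms: Algorithms, measurement, theory.

Additional Key Words and Phrases: Stale variables, accumulated error, Hogwild Gibbs sampling, a posteriori error bound.

## 1. *Introduction*

### 1.1. *Stale State-Variables*

A common parallel form of simulated annealing gives each processor a block of the state-variables. During a *round*, every processor makes a *stream* of moves in its own block, treating the other blocks as frozen. The new blocks are then merged.

Each processor alone would preserve the Boltzmann distribution. The merge generally does not, so the algorithm settles into a biased equilibrium. Measuring the bias directly means running both this algorithm and an accurate one to equilibrium.

### 1.2. *Accumulated Errors*

A much cheaper measurement is available. Add up the cost-differences that the processors computed for their accepted moves, and subtract the true change in cost. The result is the *accumulated error* of Greening [7, §7]. Placement programs have long recorded it [1, 8].

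Greening relates the equilibrium to the range of this error. A range is hard to observe and is infinite for Gaussian moves. As he points out, the acceptance rule also hides its upper end. The mean has none of these defects, and it needs only two true-cost evaluations for an entire run. Yet it looks uninformative, because it omits rejected moves and lets errors of opposite sign cancel.

### 1.3. *The Problem*

We ask three questions about the mean accumulated error.

¶ *Sign*: Do the errors cancel in the long run?

¶ *Size*: Does the mean determine how much worse the equilibrium is? A perturbation argument would multiply the error per round by the mixing time, which is large and unknown. Can that factor be removed?

¶ *Measurement*: Must the run reach equilibrium before the mean can be read?

The main result, Theorem 4.2, removes the factor for quadratic cost-functions, such as squared wire length. Half the mean error of one round, with its sign changed, gives the excess cost at equilibrium to within a factor of two.

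### 1.4. *Prior Work*

Durand and White [4] and Greening [7] studied equilibria under errors of bounded range. De Sa, Olukotun and Ré [3] and Daskalakis, Dikkala and Jayanti [2] bounded the bias of asynchronous Gibbs sampling in advance of the run. Their bounds need rapid mixing, chiefly through Dobrushin's condition.

Johnson, Saunderson and Willsky [9] analyzed stale Gibbs sampling of Gaussians as a linear recursion, and §4 starts from that viewpoint. They proved stability under generalized diagonal dominance. They also found the equilibrium covariance when processors equilibrate between merges, and treated shorter streams perturbatively. Our bounds are in terms of an observable and need no weak coupling. They include streams for which the merged chain is irreversible.

The closest results in spirit concern numerical integrators. Sivak, Chodera and Crooks [13] use energy errors to approximate the distance from equilibrium. Robnik, Cohn-Gordon and Seljak [11] bound the bias of unadjusted Hamiltonian samplers on Gaussians by the variance of the energy error. Their dynamics splits into independent modes, while ours generally does not. Entropy production [6] and acceptance ratios [14] have been proposed as diagnostics for parallel samplers.

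In §3 we use four known tools: exponential reweighting [16], the product form of the two-block equilibrium [5], the equilibrium of synchronous spin dynamics [10], and the bipartite swapping trick [15, 12]. We know of no earlier theorem that identifies the mean accumulated error with the bias.

### 1.5. *Contents*

§2 defines the algorithm and the quantities to be compared. §3 treats finite spaces, with processors that equilibrate between merges. §4 proves the main theorem, along with a weaker version for randomly reassigned ownership. §5 treats runs of finite length. §6 gives two counterexamples, and §7 summarizes.

## 2. *Properties of Parallel Annealing*

There are $p\ge2$ processors. A state is $x=(x_1,\dots,x_p)$, where processor $i$ owns block $x_i$, and $x_{-i}$ denotes the other blocks. The cost-function is $C$, the temperature is $T>0$, and the Boltzmann distribution is $\pi(x)\propto e^{-C(x)/T}$. Ownership is fixed except in §4.3.

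A round takes $x$ to $y$. Given $x$, the blocks $y_i$ are independent, and $y_i$ is the end of a stream that starts at $x_i$ and uses the cost-function $C(\cdot,x_{-i})$. We call the stream *long* if $y_i$ has distribution $\pi(\cdot\mid x_{-i})$. This is the limit of many iterations of an ergodic annealing loop on the block.

The cost-differences of a processor's accepted moves telescope. The total observed difference and the accumulated error are therefore

$$\dot\Delta(x,y)=\sum_{i}\big[C(y_i,x_{-i})-C(x)\big],\qquad \epsilon(x,y)=\dot\Delta(x,y)-\big[C(y)-C(x)\big].\tag{1}$$

Let $\dot\pi$ be the equilibrium distribution of the merged chain, when it exists. The *drift* is

$$\Gamma=-\mathrm E\,\epsilon(x,y)=-\mathrm E\,\dot\Delta(x,y),\qquad x\sim\dot\pi.\tag{2}$$

The two expectations agree because $x$ and $y$ have the same distribution. Thus $\Gamma$ is the rate at which the program's running total falls below the true cost.

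We measure bias by the *excess cost* and the *divergence*,

$$X=\mathrm E_{\dot\pi}C-\mathrm E_\pi C,\qquad \mathcal J=\mathrm{KL}(\dot\pi\|\pi)+\mathrm{KL}(\pi\|\dot\pi),\tag{3}$$

where KL is relative entropy. By Pinsker's inequality, the total variation distance between $\dot\pi$ and $\pi$ is at most $\sqrt{\mathcal J}/2$.

## 3. *Equilibrium on Finite Spaces*

In this section the state space is a finite product and all streams are long. The transition probabilities $P(x,y)=\prod_i\pi(y_i\mid x_{-i})$ are positive, so $\dot\pi$ exists and is unique and positive.

### 3.1. *Any Number of Processors*

The errors cancel on average only when there are no errors.

THEOREM 3.1. *With long streams,*

$$\Gamma\ \ge\ T\sum_i\mathrm E_{\dot\pi}\,\mathrm{KL}\big(\dot\pi(\cdot\mid x_{-i})\,\big\|\,\pi(\cdot\mid x_{-i})\big)\ \ge\ 0.\tag{4}$$

*Moreover, $\Gamma=0$ if and only if $C$ is a sum of functions of single blocks.*

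*Proof.* By (1) and (2),
$$\Gamma/T=\sum_i\mathrm E\big[\ln\pi(y_i\mid x_{-i})-\ln\pi(x_i\mid x_{-i})\big].$$
Stationarity gives $\mathrm E\ln\dot\pi(x_i\mid x_{-i})=\mathrm E\ln\dot\pi(y_i\mid y_{-i})$. Hence

$$\frac\Gamma T=\sum_i\mathrm E\ln\frac{\dot\pi(x_i\mid x_{-i})}{\pi(x_i\mid x_{-i})}+\sum_i\mathrm E\ln\frac{\pi(y_i\mid x_{-i})}{\dot\pi(y_i\mid y_{-i})}.$$

The first sum is the one in (4). Given $(x,y_{-i})$, the block $y_i$ has distribution $\pi(\cdot\mid x_{-i})$, so each term of the second sum is also an average of relative entropies. This proves (4).

If $\Gamma=0$, then $\pi(\cdot\mid x_{-i})=\dot\pi(\cdot\mid y_{-i})$ for all $i,x,y$. The left side therefore does not depend on $x$, and $\pi$ is a product. Conversely, if $C$ is a sum over blocks, then $\epsilon=0$ by (1). □

LEMMA 3.2. *With long streams, $\mathrm{KL}(\dot\pi\|\pi)\le\Gamma/T+\ln\mathrm E\,e^{\epsilon/T}$.*

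*Proof.* As a function of $y$, $P(x,y)$ is proportional to $e^{-\dot\Delta/T}$, and so to $\pi(y)e^{-\epsilon/T}$. Therefore

$$P(x,y)/\pi(y)=e^{-\epsilon(x,y)/T}\,\mathrm E[e^{\epsilon/T}\mid x].\tag{5}$$

It follows that $\mathrm{KL}(P(x,\cdot)\|\pi)=-\mathrm E[\epsilon\mid x]/T+\ln\mathrm E[e^{\epsilon/T}\mid x]$. Average over $x\sim\dot\pi$, using convexity of relative entropy and concavity of the logarithm. □

If $\epsilon$ always lies in an interval of length $\gamma$, then (5) gives $e^{-\gamma/T}\le\dot\pi/\pi\le e^{\gamma/T}$. This is the bound of [7, Theorem 7.2], for long streams. Both it and Lemma 3.2 depend on rare positive errors. The bounds below use only the mean.

### 3.2. *Two Processors*

THEOREM 3.3. *With two processors and long streams, every cost-function satisfies*

$$X=T\mathcal J=\Gamma/2.\tag{6}$$

*Proof.* Let $\pi_1,\pi_2$ be the marginals of $\pi$, and take $x\sim\pi_1\otimes\pi_2$. Then $(y_1,x_2)$ and $(x_1,y_2)$ are independent, and each has distribution $\pi$. So $y\sim\pi_1\otimes\pi_2$, and this product is $\dot\pi$, as in [5]. Now (1) and (2) give $\Gamma=2X$.

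Next,
$$\mathcal J=(\mathrm E_{\dot\pi}-\mathrm E_\pi)\ln(\dot\pi/\pi)=X/T+(\mathrm E_{\dot\pi}-\mathrm E_\pi)\ln\dot\pi.$$
The last term vanishes, because $\ln\dot\pi$ is a sum over blocks and the two distributions have the same marginals. □

### 3.3. *Repulsive Costs*

The next class includes the usual encodings of weighted maximum cut and maximum independent set.

THEOREM 3.4. *Let each processor own one variable $x_i=\pm1$, and let $C(x)=\sum_ih_ix_i+\sum_{i<j}a_{ij}x_ix_j$, with every $a_{ij}\ge0$. With long streams, $\mathrm{KL}(\dot\pi\|\pi)\le\Gamma/2T$.*

*Proof.* Put
$$H(x,y)=\sum_ih_i(x_i+y_i)+\sum_{i<j}a_{ij}(x_iy_j+x_jy_i).$$
Then $\dot\Delta=H-2C(x)$ and $\epsilon=H-C(x)-C(y)$. The distribution $\mu=e^{-H/T}/Z_2$ is symmetric and has conditional distributions $P(x,\cdot)$. It is therefore the equilibrium distribution of $(x,y)$ [10]. If $Z$ is the normalizing constant of $\pi$, then

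$$2\,\mathrm{KL}(\dot\pi\|\pi)\le\mathrm{KL}(\mu\|\pi\otimes\pi)=\Gamma/T+\ln(Z^2/Z_2).$$

It remains to show $Z_2\ge Z^2$, which we do by the swapping trick [15, 12]. Let $u=(x+y)/2$, $w=(x-y)/2$, and $q(w)=(2/T)\sum_{i<j}a_{ij}w_iw_j$. For a single function $f$ we have
$$H/T=f(u)-q(w),\qquad (C(x)+C(y))/T=f(u)+q(w).$$
For fixed $u$, the vector $w$ takes all sign patterns on $\{i:u_i=0\}$ and is zero elsewhere. Every monomial in $w$ has a nonnegative sum over these patterns. Since $q$ has nonnegative coefficients, expanding the exponentials gives $\sum_we^{q(w)}\ge\sum_we^{-q(w)}$. Multiply by $e^{-f(u)}$ and sum over $u$. □

## 4. *Equilibrium with Quadratic Costs*

Now let $x\in\mathbb R^n$ and $C(x)=\frac12x^\top Qx$, with $Q$ positive definite. A linear term can be removed by moving the origin. Let $D$ be the block-diagonal part of $Q$, with blocks $D_i$. For symmetric matrices, $\preceq$ is the semidefinite order.

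### 4.1. *Linear Streams*

Under $\pi$, block $i$ given the others is Gaussian, with mean $c_i=x_i-D_i^{-1}(Qx)_i$ and covariance $TD_i^{-1}$. We call a stream *linear* if it is reversible for this distribution and has the form

$$y_i=c_i+B_i(x_i-c_i)+\text{independent centered Gaussian noise},\tag{7}$$

where $B_i$ is a fixed matrix with eigenvalues in $[0,1)$. Reversibility means that $B_iD_i^{-1}$ is symmetric and that the noise has covariance $T(D_i^{-1}-B_iD_i^{-1}B_i^\top)$.

A long stream is linear, with $B_i=0$. So is Langevin diffusion on the block, run for any positive time. So is any positive number of forward-and-back heat-bath sweeps through the block. In that case $B_i$ is a power of $G^*G$, where $G$ is the product of the $D_i$-orthogonal projections in one sweep and $G^*$ is its adjoint. Different processors may use different streams.

Let $N$ be block-diagonal with blocks $(I-B_i)D_i^{-1}$, so that $0\prec N\preceq D^{-1}$. A round adds to $x$ the vector $-NQx$ and noise of covariance $T(2N-NDN)$. Put $z=N^{-1/2}x$ and

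$$L=N^{1/2}QN^{1/2},\qquad M=N^{1/2}DN^{1/2},\qquad W=L-M,$$
$$\Phi=I-L,\qquad V=2I-L,\qquad R=2I-M=V+W.$$

Then $C=\frac12z^\top Lz$, and a round is

$$z'=\Phi z+\xi,\qquad\xi\sim\mathcal N(0,TR).\tag{8}$$

Expanding (1) with $\delta=z'-z$ gives

$$\epsilon=-\tfrac12\,\delta^\top W\delta.\tag{9}$$

We have $0\prec M\preceq I$, and the diagonal blocks of $W$ are zero. Therefore

$$I\preceq R\preceq2I,\qquad\operatorname{tr}WR=\operatorname{tr}WR^{-1}=0,\qquad\operatorname{tr}WL=\operatorname{tr}W^2.\tag{10}$$

Matrix entries will refer to an orthonormal eigenbasis of $L$, with eigenvalues $\ell_a>0$. Write
$$\phi_a=1-\ell_a,\qquad v_a=2-\ell_a,\qquad d_{ab}=1-\phi_a\phi_b=\ell_a+\ell_b-\ell_a\ell_b.$$

The chain (8) has an equilibrium exactly when $\ell_{\max}<2$. We then call it *stable*, and put

$$\kappa=\max\{2,\ 2/(2-\ell_{\max})\}.\tag{11}$$

This number measures nearness to instability. It does not involve $\ell_{\min}$, whose reciprocal is the relaxation time of the slowest non-oscillating mode.

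Squared wire length always gives a stable chain (compare [9]). There $Q$ has nonpositive off-diagonal entries, so $x^\top(2D-Q)x\ge|x|^\top Q|x|>0$ for $x\ne0$, with absolute values taken entrywise. Hence $L\prec2M\preceq2I$.

### 4.2. *The Drift Bounds the Bias*

LEMMA 4.1. *For stable linear streams, $z$ has equilibrium distribution $\mathcal N(0,T\Sigma)$, and*

$$\Sigma_{ab}=\frac{\mathbf 1_{a=b}}{\ell_a}+\frac{W_{ab}}{d_{ab}},\qquad (LV)^{-1}\preceq\Sigma\preceq2(LV)^{-1},\tag{12}$$

$$\frac{2\Gamma}T=\sum_{a,b}k_{ab}W_{ab}^2,\qquad\text{where }k_{ab}=\frac{\ell_a+\ell_b}{d_{ab}},\tag{13}$$

$$\frac{2X}T=\operatorname{tr}\big(V^{-1}WR^{-1}W\big).\tag{14}$$

*Proof.* By (8), $\Sigma=\sum_{s\ge0}\Phi^sR\Phi^s$, so $\Sigma_{ab}=R_{ab}/d_{ab}$. The formula in (12) follows from $R=V+W$ and $d_{aa}=\ell_av_a$. The bounds follow from (10) and $\sum_s\Phi^{2s}=(LV)^{-1}$.

The increment $\delta=-Lz+\xi$ has covariance $T(L\Sigma L+R)$. By (9), (10) and (12),
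$$\frac{2\Gamma}T=\operatorname{tr}(WL\Sigma L)=\operatorname{tr}WL+\sum_{a,b}\frac{\ell_a\ell_b}{d_{ab}}W_{ab}^2.$$
Substituting $\operatorname{tr}WL=\sum W_{ab}^2$ gives (13).

Finally, $2X/T=\operatorname{tr}L\Sigma-n=\operatorname{tr}WV^{-1}$. Subtract $\operatorname{tr}WR^{-1}=0$ and use $V^{-1}-R^{-1}=V^{-1}WR^{-1}$ to obtain (14). □

THEOREM 4.2. *For every positive definite quadratic cost-function, every number of processors, and every stable choice of linear streams,*

$$\frac\Gamma4\le X\le\Gamma\qquad\text{and}\qquad\mathcal J\le\frac\Gamma{2T}.\tag{15}$$

*If $B_i=bI$ for all $i$, then $X=T\mathcal J=\Gamma/(2+2b)$. In particular, long streams satisfy (6), and the constants $1/4$ and $1/2$ cannot be improved.*

*Proof.* For a pair $a,b$, put $\bar\ell=(\ell_a+\ell_b)/2$. Since $\ell_a\ell_b\le\bar\ell^2$, we have $d_{ab}\ge\bar\ell(2-\bar\ell)$. Therefore

$$1\le k_{ab}\le\frac2{2-\bar\ell}\le\frac1{v_a}+\frac1{v_b},\qquad k_{aa}=\frac2{v_a},\qquad\frac{\ell_a\ell_b(2-\bar\ell)}{d_{ab}}\le\bar\ell.\tag{16}$$

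*The divergence.* Let $A=L^{1/2}\Sigma L^{1/2}$. The formula for the relative entropy of Gaussians gives
$$2\mathcal J=\operatorname{tr}(A+A^{-1}-2I)=\operatorname{tr}\big[(A-I)A^{-1}(A-I)\big].$$
By (12), $A^{-1}\preceq V$ and $(A-I)_{ab}=\sqrt{\ell_a\ell_b}\,W_{ab}/d_{ab}$. Symmetrizing in $a,b$ and applying (16),
$$2\mathcal J\le\sum_{a,b}\frac{\ell_a\ell_b(2-\bar\ell)}{d_{ab}^2}W_{ab}^2\le\sum_{a,b}\frac{\bar\ell}{d_{ab}}W_{ab}^2=\frac\Gamma T.$$

*The lower bound on $X$.* By (13), (16) and $R^{-1}\succeq I/2$,
$$2\Gamma/T\le2\operatorname{tr}(V^{-1}W^2)\le4\operatorname{tr}(V^{-1}WR^{-1}W)=8X/T.$$

*The upper bound on $X$.* Let $s_a=\sum_{b\ne a}W_{ab}^2$. By (13) and (16), $2\Gamma/T\ge\sum_a(2W_{aa}^2/v_a+s_a)$. In view of (14), it suffices to prove

$$(WR^{-1}W)_{aa}\le W_{aa}^2+v_as_a.\tag{17}$$

Case 1, $v_a\ge1$. Since $R^{-1}\preceq I$, the left side is at most $(W^2)_{aa}=W_{aa}^2+s_a$, and (17) holds.

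Case 2, $v_a<1$. Let $e$ be the $a$th basis vector, $r=R_{aa}\ge1$, and $u=Re-re$. Then $u\perp e$, $|u|^2=s_a$, and $W_{aa}=r-v_a$. We can write
$$We=Re-v_ae=(1-v_a/r)\,Re+(v_a/r)\,u.$$
Since $(Re)^\top R^{-1}u=e^\top u=0$,
$$(WR^{-1}W)_{aa}=\frac{W_{aa}^2}r+\frac{v_a^2}{r^2}\,u^\top R^{-1}u\le W_{aa}^2+v_a^2s_a.$$
This proves (17).

*Equality.* If every $B_i=bI$, then $R=(1+b)I$, the matrix $W$ is diagonal in our basis, and $A=(1+b)V^{-1}$. Hence
$$\frac\Gamma T=\sum_a\frac{W_{aa}^2}{v_a},\qquad\frac{2X}T=2\mathcal J=\frac1{1+b}\sum_a\frac{W_{aa}^2}{v_a}.$$
Take any stable example with $Q\ne D$. The value $b=0$ attains the constant $1/2$, and $b\to1$ approaches $1/4$. □

The theorem does not hold because slow modes are unbiased. With long streams, a mode with small $\ell_a$ has about half its correct variance, although it hardly moves in a round. The identity $\operatorname{tr}WL=\operatorname{tr}W^2$ forces its bias to show in the drift anyway.

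### 4.3. *Reassigned Ownership*

Placement programs often redistribute the variables between rounds. The equilibrium is then a mixture of Gaussians. For long streams we still obtain bounds free of $\ell_{\min}$, at the price of a factor $\kappa$.

THEOREM 4.3. *Let $C$ be a positive definite quadratic. Before each round, draw the partition of the coordinates independently from a fixed distribution, and use long streams. Suppose every possible partition is stable, and let $\kappa$ be the largest of their values (11). Then*

$$0\le X\le\frac\kappa2\,\Gamma\qquad\text{and}\qquad\mathcal J\le\frac{(\kappa+1)\,\Gamma}{2T}.\tag{18}$$

*Proof.* Use coordinates $w=Q^{1/2}x/\sqrt T$. Let $\Pi_i$ be the orthogonal projection onto the directions in which processor $i$ moves. Its stream replaces $\Pi_iw$ by an independent $\mathcal N(0,\Pi_i)$ vector. The sum $\Lambda=\sum_i\Pi_i=Q^{1/2}D^{-1}Q^{1/2}$ has trace $n$ and the same eigenvalues as $L$. In this proof put $\Phi=I-\Lambda$ and $h=\mathrm E\operatorname{tr}\Phi^2$. Note that $\operatorname{tr}\Phi=0$.

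There are finitely many partitions, each with $\|\Phi\|<1$. So an equilibrium exists. Given the past partitions it is a centered Gaussian, whose covariance obeys
$$\Sigma'=\Phi\Sigma\Phi+\Lambda,$$
with $\Sigma$ independent of the current partition. Since $c(1-\ell)^2+\ell-c=\ell\,[1-c(2-\ell)]$, this recursion preserves the bounds $\frac12I\preceq\Sigma\preceq\frac\kappa2I$. They therefore hold at equilibrium, and

$$0\le2X/T=\mathrm E\operatorname{tr}\Sigma'-n=\mathrm E\operatorname{tr}\Phi\Sigma\Phi\le\kappa h/2.\tag{19}$$

Let $F=\mathrm E\Sigma-I$ and $U=\mathrm E[\Phi^2-\Phi]$. Stationarity gives $F-\mathrm E[\Phi F\Phi]=U$. By (2), $2\Gamma/T=\operatorname{tr}(\mathrm E[\Lambda]F)$. Since $\mathrm E\Lambda=(I-\mathrm E\Phi^2)+U$,

$$2\Gamma/T=\operatorname{tr}U+\operatorname{tr}UF=h+\big[\operatorname{tr}F^2-\mathrm E\operatorname{tr}\Phi F\Phi F\big]\ge h.\tag{20}$$

Together, (19) and (20) bound $X$.

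For the divergence, $\Sigma\succeq I/2$ gives $\Sigma'\succeq(I+\Lambda^2)/2$. With $\phi=1-\ell$,
$$\frac2{1+\ell^2}-1=\phi+\frac{\ell\phi^2}{1+\ell^2}\le\phi+\frac{\phi^2}2.$$
Hence $\mathrm E\operatorname{tr}\Sigma'^{-1}-n\le h/2$. By convexity of the divergence,
$$\mathcal J\le\tfrac12\,\mathrm E\operatorname{tr}(\Sigma'+\Sigma'^{-1}-2I)\le X/T+h/4.$$
Now apply (20) and the bound on $X$. □

## 5. *Measuring the Drift*

The drift is defined at equilibrium, which a run may never approach. In the setting of Theorem 4.2 this does not prevent its measurement. Start from any state, with cost $C_0$. Let $\epsilon_s$ be the accumulated error of round $s$, and put
$$\hat\Gamma_t=-\frac1t\sum_{s=0}^{t-1}\epsilon_s.$$

THEOREM 5.1. *For a positive definite quadratic cost-function, stable linear streams, and every $t\ge1$,*

$$\Big(\mathrm E(\hat\Gamma_t-\Gamma)^2\Big)^{1/2}\le2\kappa^2\left(\sqrt{\frac{T\Gamma}t}+\frac{C_0+nT}t\right).\tag{21}$$

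*Proof.* By (13) and (16),

$$\tfrac12T\operatorname{tr}W^2\le\Gamma\le\tfrac\kappa2T\operatorname{tr}W^2.\tag{22}$$

Also $\|W\|\le2$. The increment in round $s$ is $f^s+\eta^s$, where
$$f^s=-L\Phi^sz^0,\qquad\eta^s=\xi^s-\sum_{r<s}L\Phi^{s-1-r}\xi^r.$$
By (9), $t\hat\Gamma_t=S_1+S_2+S_3$, where
$$S_1=\tfrac12\sum_s(f^s)^\top Wf^s,\qquad S_2=\sum_s(f^s)^\top W\eta^s,\qquad S_3=\tfrac12\sum_s(\eta^s)^\top W\eta^s.$$

We have $\sum_s|f^s|^2\le\sum_a\ell_a(z^0_a)^2/v_a\le\kappa C_0$. Thus $|S_1|\le\kappa C_0$.

In mode $a$, the sequence $\eta$ is the convolution of $\xi$ with $(1,-\ell_a,-\ell_a\phi_a,\dots)$. The absolute sum of this kernel is $1+\ell_a/(1-|\phi_a|)\le\kappa$. By Young's inequality, the stacked vector $(\eta^s)_{s<t}$ has covariance at most $2T\kappa^2I$.

It follows that $S_2$ has mean zero and standard deviation at most $\sqrt{8\kappa^3TC_0}\le\kappa C_0+2\kappa^2T$. The variance formula for Gaussian quadratic forms, with (22), gives
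$$\operatorname{Var}S_3\le\tfrac12(2T\kappa^2)^2\,t\operatorname{tr}W^2\le4\kappa^4\,tT\Gamma.$$

The covariance of $\eta^s$ is $T[R+L(\Sigma-\Phi^s\Sigma\Phi^s)L]$. Hence

$$\mathrm ES_3=\frac T2\sum_{s<t}\operatorname{tr}\big[WL(\Sigma-\Phi^s\Sigma\Phi^s)L\big]=t\Gamma-\frac T2\operatorname{tr}WK,\tag{23}$$

where $K=\sum_{s<t}L\Phi^s\Sigma\Phi^sL$. By (12), $0\preceq K\preceq2V^{-2}\preceq\frac12\kappa^2I$. So $|\mathrm ES_3-t\Gamma|\le\kappa^2nT/2$.

Add the four bounds, and use $n\ge2$. □

Suppose $\kappa$ is bounded and $C_0=O(nT)$. Then (21) and (22) give the drift per variable to accuracy $\alpha T$ in $O(1/\alpha+1/(n\alpha^2))$ rounds, however small $\ell_{\min}$ is. The next theorem shows that a small expected reading needs no prior bound on $\kappa$.

THEOREM 5.2. *In the setting of Theorem 5.1, let*
$$g=\frac1T\left(\mathrm E\hat\Gamma_t+\frac{C_0+nT}t\right).$$
*If $g\le1/8$, then $\kappa\le4$, $\mathcal J\le2g$, and $0\le X\le4gT$.*

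*Proof.* We first show that $\operatorname{tr}W^2\le2g$. Since $W\succeq L-I$,
$$S_1\ge-\tfrac12\sum_s\sum_{a:\,\ell_a\le1}(f_a^s)^2\ge-C_0.$$

The $s$th trace in (23) equals
$$\sum_{a,b}W_{ab}R_{ab}\,\ell_a\ell_b\,\frac{1-(\phi_a\phi_b)^s}{d_{ab}}.$$
Its off-diagonal terms are nonnegative, because there $R_{ab}=W_{ab}$. Call its diagonal terms $u_a^s$, and note that $\ell_a-1\le W_{aa}\le\ell_a$.

Case 1, $\ell_a\le1$. Since $W_{aa}R_{aa}\ge W_{aa}v_a$,
$$u_a^s\ge W_{aa}\ell_a(1-\phi_a^{2s})\ge W_{aa}\ell_a-\ell_a^2\phi_a^{2s}.$$
Summing gives $\sum_su_a^s\ge tW_{aa}\ell_a-\ell_a$.

Case 2, $\ell_a>1$. Here $W_{aa}>0$ and $R_{aa}\ge1$, so $u_a^s\ge W_{aa}\ell_a$ for $s\ge1$. Also $u_a^0=0$. Thus $\sum_su_a^s\ge tW_{aa}\ell_a-2\ell_a$.

Now $\sum_aW_{aa}\ell_a=\operatorname{tr}W^2$ and $\sum_a\ell_a=\operatorname{tr}M\le n$. Therefore $\mathrm ES_3\ge\frac12tT\operatorname{tr}W^2-nT$. With $\mathrm ES_2=0$, this gives $\operatorname{tr}W^2\le2g$.

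If $g\le1/8$, then $\|W\|\le1/2$, so $\ell_{\max}\le3/2$ and $\kappa\le4$. By (22), $\Gamma\le4gT$. Theorem 4.2 completes the proof. □

## 6. *Where the Drift Misleads*

Theorem 3.3 does not extend to three processors, with any constant.

THEOREM 6.1. *There is a cost-function on three binary variables, one per processor, with the following behavior under long streams. As $T\to0$, the drift is $O(e^{-3/T})$, while the excess cost and the total variation distance between $\dot\pi$ and $\pi$ both tend to $1$.*

*Proof.* Let a state with $0,1,2,3$ ones cost $0,8,4,1$ respectively, and put $\theta=e^{-1/T}$. A variable that sees no ones among the other two becomes 1 with probability $\Theta(\theta^8)$. If it sees a single one, it becomes 0 with probability $\Theta(\theta^4)$. If it sees two, it becomes 0 with probability $\Theta(\theta^3)$.

Let $w_k$ be the equilibrium probability of $k$ ones. The balance equations give
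$$w_1=O(\theta^8w_0+\theta^4w_1+\theta^7w_2+\theta^6w_3),\qquad w_2\le w_1+O(\theta^3),$$
$$\theta^8w_0=O(\theta^8w_1+\theta^{11}w_2+\theta^9w_3).$$
Hence $w_1=O(\theta^6)$, $w_2=O(\theta^3)$ and $w_0=O(\theta)$. So $\dot\pi$ concentrates on $111$, while $\pi$ concentrates on $000$.

A round changes the state with probability $O(\theta^3)$. The error is bounded, and it vanishes when the state is unchanged. Thus $\Gamma=O(\theta^3)$. □

Convexity cannot replace the quadratic hypothesis either. In the next example, three cells push one another along a line indefinitely.

THEOREM 6.2. *On $\mathbb R^3$, let $m(x)=\max_ix_i$ and*
$$C(x)=3m(x)-x_1-x_2-x_3+\tfrac15|m(x)|.$$
*This cost-function is convex and has a Boltzmann distribution. Run long streams from the origin at $T=1$, with one variable per processor. Then $\sup_t\mathrm E|\epsilon_t|<\infty$, but the expected cost after $t$ rounds is at least $t/200$.*

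*Proof.* We have $C=\max(\frac{14}5m,\frac{16}5m)-\sum_ix_i$, which is convex. It is positively homogeneous and positive away from the origin, so $e^{-C}$ is integrable.

Write $y_i=\max_{j\ne i}x_j+\zeta_i$. Given $x$, the $\zeta_i$ are independent. The logarithm of the density of $\zeta_i$ is continuous. Its slope is $1$ on the negative axis and lies in $[-\frac{11}5,-\frac95]$ on the positive axis.

By comparison of likelihood ratios, $\zeta_i$ stochastically dominates the variable $\zeta^*$ whose slope on the positive axis is exactly $-\frac{11}5$. That variable is positive with probability $a=5/16$. The maximum of two independent copies has mean
$$\frac5{11}\Big(2a-\frac{a^2}2\Big)-\frac{(1-a)^2}2=\frac9{352}>\frac1{40}.$$
At least two indices satisfy $\max_{j\ne i}x_j=m(x)$. So $\mathrm E\,m$ rises by at least $1/40$ per round. Since $C\ge m/5$, the claim about the cost follows.

Let $Z_t=\max_i|\zeta_i|$ in round $t$. The slope bounds give $\sup_t\mathrm EZ_t<\infty$. After round $t$, the two largest coordinates differ by at most $2Z_t$. After round $t+1$, any two coordinates therefore differ by at most $2Z_t+2Z_{t+1}$. In round $t+2$, each coordinate moves by at most $2Z_t+2Z_{t+1}+Z_{t+2}$. Since $C$ is Lipschitz, (1) bounds $\mathrm E|\epsilon_t|$ uniformly. □

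## 7. *Summary*

In the settings of §3 and §4, accumulated errors have a definite sign. On average the processors report more improvement than occurred, unless their blocks do not interact.

Half of this overstatement per round equals the excess cost at equilibrium when streams are long, ownership is fixed, and either there are two processors or the cost is quadratic. For stable quadratic systems with shorter linear streams, it is correct to within a factor of two, and it still bounds the divergence. We do not claim that the constant in $X\le\Gamma$ is best possible. Short streams of random Metropolis moves are not linear, and our theorems do not cover them.

These results suggest the following practice.

¶ Record the signed mean of the accumulated error, as well as its range.

¶ Where Theorem 3.3 or 4.2 applies, read $\Gamma/2$ as the cost of staleness. Keeping $\Gamma\le8\alpha^2T$ keeps the equilibrium within total variation distance $\alpha$ of the Boltzmann distribution.

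¶ On quadratic problems, use §5 to compare stream lengths without waiting for equilibrium.

¶ Outside the cases proved here, do not treat a small drift as a guarantee. Three binary variables are enough to defeat it.

## REFERENCES

[1] Banerjee, P., Jones, M. H., and Sargent, J. S. Parallel simulated annealing algorithms for cell placement on hypercube multiprocessors. *IEEE Transactions on Parallel and Distributed Systems 1*, 1 (1990), 91–106.

[2] Daskalakis, C., Dikkala, N., and Jayanti, S. HOGWILD!-Gibbs can be PanAccurate. In *Advances in Neural Information Processing Systems* (2018). arXiv:1811.10581.

[3] De Sa, C., Olukotun, K., and Ré, C. Ensuring rapid mixing and low bias for asynchronous Gibbs sampling. In *International Conference on Machine Learning* (2016). arXiv:1602.07415.

[4] Durand, M., and White, S. R. Permissible error in parallel simulated annealing. Tech. Rep. RC 15487, IBM T.J. Watson Research Center, 1990.

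[5] Gonzalez, J., Low, Y., Gretton, A., and Guestrin, C. Parallel Gibbs sampling: From colored fields to thin junction trees. In *Artificial Intelligence and Statistics* (2011).

[6] Gourgoulias, K., Katsoulakis, M. A., and Rey-Bellet, L. Information criteria for quantifying loss of reversibility in parallelized KMC. arXiv:1605.02375, 2016.

[7] Greening, D. R. Simulated annealing with inaccurate cost functions. University of California, Los Angeles, and IBM T.J. Watson Research Center.

[8] Jayaraman, R., and Darema, F. Error tolerance in parallel simulated annealing techniques. In *International Conference on Computer Design* (1988), pp. 545–548.

[9] Johnson, M. J., Saunderson, J., and Willsky, A. S. Analyzing Hogwild parallel Gaussian Gibbs sampling. In *Advances in Neural Information Processing Systems* (2013).

[10] Peretto, P. Collective properties of neural networks: A statistical physics approach. *Biological Cybernetics 50* (1984), 51–62.

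[11] Robnik, J., Cohn-Gordon, R., and Seljak, U. Black-box unadjusted Hamiltonian Monte Carlo. arXiv:2412.08876.

[12] Sah, A., Sawhney, M., Stoner, D., and Zhao, Y. A reverse Sidorenko inequality. *Inventiones Mathematicae 221* (2020), 665–711.

[13] Sivak, D. A., Chodera, J. D., and Crooks, G. E. Using nonequilibrium fluctuation theorems to understand and correct errors in equilibrium and nonequilibrium simulations of discrete Langevin dynamics. *Physical Review X 3* (2013), 011007.

[14] Terenin, A., Simpson, D., and Draper, D. Asynchronous Gibbs sampling. In *Artificial Intelligence and Statistics* (2020). arXiv:1509.08999.

[15] Zhao, Y. The number of independent sets in a regular graph. *Combinatorics, Probability and Computing 19* (2010), 315–320.

[16] Zwanzig, R. W. High-temperature equation of state by a perturbation method. I. Nonpolar gases. *Journal of Chemical Physics 22* (1954), 1420–1426.
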